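# An Approximation Scheme for Reoptimizing Networks of Unbounded Edge-Connectivity after a Fixed Number of Link Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a nonnegatively weighted graph and a minimum weight $k$-edge-connected spanning subgraph of it, the reoptimization problem asks for a new such subgraph after some links have been removed from the graph or added to it. We prove that, for any fixed number $f$ of modified links and any fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate solution can be computed in polynomial time. The exponent depends only on $f$ and $\varepsilon$: the connectivity $k$ is part of the input, and it may be written in binary, as may the numbers of parallel links. As a consequence, any approximation ratio can be maintained, up to a factor $1+\varepsilon$, through a fixed number of link failures. Unless P = NP, the scheme cannot be made fully polynomial, and for unbounded $k$ it cannot be extended to arbitrarily many failures between one pair of vertices.

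## 1. Introduction

Let $G=(V,E)$ be an undirected graph whose edges are the possible links of a communication network, each with a nonnegative weight. Suppose that a minimum weight $k$-edge-connected spanning subgraph $H$ of $G$ has been found, perhaps at great computational expense, and that one of its links then fails. For $k=2$, Galluccio and Proietti [6] compute in almost linear time a cheapest set of replacement links which restores the connectivity.

The repair is optimal, but the repaired network need not be. Take three vertices $s,t,v$, with two free links $(s,t)$, one free link $(s,v)$, and further links $(s,v)$, $(s,t)$, $(t,v)$ of weights $1$, $1$, $1+\gamma$, for a small $\gamma>0$. The free links and the priced link $(s,v)$ form an optimal network. When a free link $(s,t)$ fails, the cheapest repair gives a network of weight 2 with no redundant link, whereas the new optimum is $1+\gamma$. We therefore ask whether the *optimality* of a network can be restored together with its connectivity, and whether the answer depends on $k$.

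The obvious alternative is to start from scratch. For arbitrary weights the best published ratio is then 2 [10, 12], with a recent improvement for $k=2$ and weights of bounded ratio [9]. Large connectivity does not remove the hardness, since there is a constant above 1 within which the problem is NP-hard to approximate for every $k\ge2$ [18]. Weight at most the optimum can be obtained by giving up a few units of connectivity [8, 14], but these are the very units that a repair must recover.

The use of an old optimum after a local change is known as *reoptimization*. It has been studied for the traveling salesman problem [1, 4] and for Steiner trees, for which Bilò [3] gave approximation schemes. For $k$-edge-connected spanning subgraphs with arbitrary weights, we know of no published ratio below 2.

In this paper we give an approximation scheme for any fixed number $f$ of removed or added links, with $k$ part of the input. If the given network exceeds the old optimum by $\eta$, and the new optimum is $W$, then we return a network of weight at most $(1+\varepsilon)(W+\eta)$. The running time is polynomial even if $k$ and the numbers of parallel links are written in binary. Its exponent is a very large function of $f$ and $\varepsilon$, so the result is a theoretical one.

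The main difficulty is to keep $k$ out of the exponent. A good new network may differ from $H$ in arbitrarily many links, and a dynamic program over cuts faces at least $k$ links in each cut, with exponentially many ways of dividing them. We show that the changes can be arranged along a tree of cuts, each having at most $k+b$ links, where $b$ is independent of $k$. We then show that only boundedly many divisions of each such cut matter, and that they can be guessed from $H$.

Several ideas come from earlier work. Bilò [3] alternates between the old and the new optimum and averages over a telescoping sum. Traub, Vygen and Zenklusen [19] guess the edges in a laminar family of small cuts by dynamic programming. The low-connectivity case of our Lemma 3.4 adapts the chain argument of Marx, O'Sullivan and Razgon [15], and the three-cut inequality in Lemma 3.3 is a standard tool for near-minimum cuts [2, 16].

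Section 2 contains the definitions. In Section 3 we decompose the union of the old network and a new optimum, and in Section 4 we combine the two into a near-optimal solution of a special form. Section 5 presents the algorithm and its analysis. Section 6 gives applications and hardness results, and Section 7 lists open problems.

## 2. Basic definitions

Let $G=(V,E)$ be a loopless multigraph with $n\ge2$ vertices, $m$ edges and rational weights $w\ge0$. A *supply* is a nonnegative integer vector $u$ on $E$. It makes available $u(e)$ parallel copies of $e$, called *links*, each of weight $w(e)$.

A set $X\subseteq V$ is *proper* if $\emptyset\ne X\ne V$, and $\delta(X)$ is the set of edges with exactly one end in $X$. For a vector $x\ge0$ on $E$, let $d_x(X)$ be the sum of $x$ over $\delta(X)$, let $x(X,Y)$ be its sum over the edges between disjoint sets $X$ and $Y$, and let $w(x)=\sum_e w(e)x(e)$. We use the same notation for sets of links.

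The vector $x$ is *$k$-connected* if $d_x(X)\ge k$ for every proper $X$, where $k$ is a positive integer. A *network* for $u$ is a $k$-connected integer vector $x\le u$, and $\mathrm{opt}(u)$ is the minimum weight of a network for $u$. A *bond* of a connected graph is a cut whose two sides induce connected subgraphs. Every cut is a disjoint union of bonds.

An *instance* consists of $G,w,k$, two $k$-connected supplies $u,u'$ with $\|u-u'\|_1\le f$, where $f\ge1$, and a network $h$ for $u$. We write
$$W=\mathrm{opt}(u'),\qquad \eta=w(h)-\mathrm{opt}(u).$$
A change in the weight of a link counts as one removal and one addition.

For $d=d_x$, any sets $X,Y$, and any $Z\subseteq Y$, we have
$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{1}$$
$$d(X)+d(Y)=d(X\setminus Y)+d(Y\setminus X)+2x\big(X\cap Y,\,V\setminus(X\cup Y)\big),\tag{2}$$
$$d(Z)+d(Y\setminus Z)=d(Y)+2x(Z,Y\setminus Z).\tag{3}$$
We say that $X$ *splits* $Y$ if both $Y\cap X$ and $Y\setminus X$ are nonempty. If $x$ is $k$-connected, $Y$ is proper, $d(Y)\le k+b$, and $X$ splits $Y$, then (1) and (2) give
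$$d(X\cup Y)\le d(X)+b,\qquad d(X\setminus Y)\le d(X)+b.\tag{4}$$

We need two known results.

**Lemma 2.1** ([11, 20]). *If $x$ is rational and $k$-connected, and $\alpha\ge1$, then there are $n^{O(\alpha)}$ sets $X$ with $d_x(X)\le\alpha k$. They can be listed deterministically with polynomial delay.*

**Lemma 2.2** (Jain [10]). *Let $z\ge0$ be integer and $y\ge0$ be rational, and suppose that $z+y\le u$ is $k$-connected. Then a network for $u$ of weight at most $w(z)+2w(y)$ can be found in polynomial time.*

Indeed, put $x=z+y$. The fractional part of $x$ satisfies the weakly supermodular cut requirement $k-d_{\lfloor x\rfloor}$. Jain's algorithm satisfies this requirement with at most one further link on each fractional edge, at weight at most $2w(x-\lfloor x\rfloor)$. We call $w(z)+2w(y)$ the *price* of the pair $(z,y)$.

## 3. Decomposing the union of two networks

Fix an optimal network $o$ for $u'$. The objects built in this section and the next are used only in the analysis.

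Number the copies of each edge $1,2,\dots$. Let $H$ consist of the first $h(e)$ copies of each edge $e$, and let $O$ consist of the first $o(e)$. Put $U=H\cup O$, and let $\Delta$ be the symmetric difference of $H$ and $O$. Since $d_H+d_O+d_\Delta=2d_U$, every proper set $Y$ satisfies
$$d_U(Y)\le k+b\ \Longrightarrow\ d_\Delta(Y)\le2b.\tag{5}$$
A link of $H$ is *special* if its number exceeds $u'(e)$, and a link of $O$ is special if its number exceeds $u(e)$. The special links form a set $\Gamma_0\subseteq\Delta$ with $|\Gamma_0|\le f$.

A *decomposition* $\mathcal D$ is a tree together with a partition of $V$ into possibly empty *cells*, one for each node. (These are the tree-cut decompositions of [21], for which we use a different notion of width.) Each component of the tree minus a node $\nu$ gives a *branch at $\nu$*, namely the union of its cells. By deleting subtrees whose cells are all empty, we assume that all branches are proper.

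For $b\ge f$, we say that $\mathcal D$ has *width at most $b$* if there are at most $b$ branches at each node and every branch $Y$ has $d_U(Y)\le k+b$. A decomposition *refines* $\mathcal D$ if each of its cells lies in a cell of $\mathcal D$.

Let $\Gamma(\mathcal D)$ consist of the special links and the links of $U$ joining different cells. For a node $\nu$, let $\Delta_\nu$ be the set of links of $\Delta\cap\Gamma(\mathcal D)$ which do not have both ends in one branch at $\nu$. Such a link is special or leaves a branch at $\nu$. Hence, if the width is at most $b$, then (5) gives
$$|\Delta_\nu|\le f+2b^2\le3b^2.\tag{6}$$

### 3.1. Bounding the loss of connectivity

A single cut may contain arbitrarily many links of $\Delta\cap\Gamma(\mathcal D)$. Nevertheless, removing all of them costs little connectivity.

**Lemma 3.1.** *Let $\mathcal D$ have width at most $b$, and let $B\in\{H,O\}$. Then every proper set is left by at least $k-7b^2$ links of $B\setminus(\Delta\cap\Gamma(\mathcal D))$.*

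*Proof.* Let $X$ be proper. If $X$ splits no branch at some node $\nu$, then all the links removed from its cut belong to $\Delta_\nu$, and (6) suffices.

Otherwise, let each node select an incident tree edge leading to a split branch. Some tree edge is selected twice, so $X$ splits two complementary branches $Y$ and $V\setminus Y$. Walk from this tree edge into $Y$, moving to a further split branch as long as possible. We reach a node $\nu$ and a split branch $Y_1\subseteq Y$ such that the branches at $\nu$ are $V\setminus Y_1$ and some unsplit subsets of $Y_1$.

By (3), at least $(k-b)/2$ links of $B$ join $Y_1\cap X$ to $Y_1\setminus X$. None of them has both ends in one branch at $\nu$, so at most $3b^2$ of them are removed. The same argument inside $V\setminus Y$ gives a disjoint set of links. In total, at least $k-b-6b^2\ge k-7b^2$ links remain. ∎

### 3.2. Refining along chains

A *chain* is a family of vertex sets totally ordered by inclusion.

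**Lemma 3.2.** *Let $\mathcal D$ have width at most $b$, and let $c\ge0$. Suppose that each cell $P$ is assigned a chain $\mathcal C_P$ of sets $X\subseteq V$ with $d_U(X)\le k+c$. Then $\mathcal D$ has a refinement of width at most $c+b^2+2$ in which no cell contained in $P$ is split by a member of $\mathcal C_P$.*

*Proof.* Let $P$ be the cell of $\nu$, and let its chain be $X_1\subset\dots\subset X_t$. Put $X_0=\emptyset$ and $X_{t+1}=V$, and choose a representative vertex in each branch at $\nu$.

Replace $\nu$ by a path of $t+1$ nodes, the $i$-th having cell $P\cap(X_i\setminus X_{i-1})$. Attach a branch to the $i$-th node if its representative lies in $X_i\setminus X_{i-1}$. Do this at all nodes.

The degrees are now at most $b+2$, and the old branches are unchanged. One side of the $i$-th edge of the new path is obtained from $X_i$ by adding or removing each branch at $\nu$ that $X_i$ splits. By (4), its cut has at most $k+c+b^2$ links. ∎

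When the connectivity is large, one chain accounts for all the small cuts between two given vertices.

**Lemma 3.3.** *Let $k>6c\ge0$ and $s,t\in V$. Let $\mathcal F$ be the family of sets $X$ with $s\in X$, $t\notin X$ and $d_U(X)\le k+c$. There is a chain of sets $J$ with $d_U(J)\le k+4c$ such that any two vertices separated by a member of $\mathcal F$ are separated by a member of the chain.*

*Proof.* Let $X_1,X_2,X_3$ contain $s$, avoid $t$, and have cuts smaller than $4k/3$. We claim that one of them contains the intersection of the other two.

Otherwise, the four regions of their Venn diagram which lie in an even number of the sets are all nonempty. The cuts of these regions have total size at least $4k$. But a link contributes no more to this total than to $\sum_i d_U(X_i)$, because a link between two different even regions leaves exactly two of the sets. Since $\sum_i d_U(X_i)<4k$, the claim follows.

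Thus every intersection of members of $\mathcal F$ is the intersection of at most two of them. By (1), its cut has size at most $k+2c<4k/3$. Applying the claim to complements, every union of such intersections is the union of at most two of them, and its cut has size at most $k+4c$.

For $v\in\bigcup\mathcal F$, let $I_v$ be the intersection of all members containing $v$. Order these vertices as $v_1,v_2,\dots$ by nondecreasing $|I_v|$, and take the chain $J_i=I_{v_1}\cup\dots\cup I_{v_i}$.

If $J_i$ is the first set containing $v$, then $I_v\subseteq I_{v_i}$ and $|I_{v_i}|\le|I_v|$, so $I_v=I_{v_i}$. Two vertices which the chain does not separate therefore have the same set $I_v$, or both lie outside $\bigcup\mathcal F$. In either case no member of $\mathcal F$ separates them. ∎

### 3.3. Capturing the critical bonds

Given $\mathcal D$ and $A\in\{H,O\}$, put $U_A=A\cup(U\setminus\Gamma(\mathcal D))$. This graph is $k$-connected, and $U\setminus U_A\subseteq\Delta\cap\Gamma(\mathcal D)$. A bond of $U_H$ or of $U_O$ is *$\beta$-critical* if it has at most $k+\beta$ links and its sides separate the ends of some link of $\Delta\cap\Gamma(\mathcal D)$.

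**Lemma 3.4.** *There is a computable function $F(b,\beta)\ge b$, independent of $k$, with the following property. Every decomposition $\mathcal D$ of width at most $b$ has a refinement $\mathcal D'$ of width at most $F(b,\beta)$ such that $\Gamma(\mathcal D')$ contains all the bonds that are $\beta$-critical for $\mathcal D$.*

*Proof.* Put $c=\beta+4b^2$. In this proof, "bounded" means bounded by a computable function of $b$ and $\beta$. If each cell is assigned a bounded number of chains, with cuts exceeding $k$ by a bounded amount, then repeated use of Lemma 3.2 refines along all of them and keeps the width bounded. We distinguish two cases.

**(1) $k>6c$.** Consider a node $\nu$ with a nonempty cell $P$. Its *terminals* are one vertex $p\in P$, one vertex of each branch at $\nu$, and the ends of the links of $\Delta_\nu$. Their number is bounded by (6). Assign to $P$ the chain of Lemma 3.3 for every ordered pair of terminals, and refine along all these chains.

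Let $X$ be a side of a $\beta$-critical bond of $U_A$. We construct a set $X'$ which agrees with $X$ on $P$, splits no branch at $\nu$, and separates two terminals.

- If $X$ splits no branch at $\nu$, then it separates the ends of a link of $\Delta_\nu$, and we take $X'=X$.
- Otherwise, we add or remove each split branch, placing one of them on the side opposite to $p$.

By (4), applied in $U_A$, and by (6),
$$d_U(X')\le d_{U_A}(X')+|\Delta_\nu|\le k+\beta+b^2+3b^2=k+c.$$
So any two vertices of $P$ separated by $X$ are separated by one of the chains. Hence $X$ splits no new cell, and the bond lies in $\Gamma(\mathcal D')$.

**(2) $k\le6c$.** Now a critical bond has at most $K=6c+\beta$ links. We perform $K$ rounds of refinement.

In a round, let $\Gamma$ be the set $\Gamma(\cdot)$ of the current decomposition. For a current cell $P$, let $U_P$ be the subgraph of $U\setminus\Gamma$ induced by $P$. It is a subgraph of both $U_H$ and $U_O$. The terminals of $P$ are now its vertices incident with links of $\Gamma$. Since $k$ and the current width are bounded, only a bounded number of links of $\Gamma$ are incident with $P$.

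Let $s,t$ be distinct terminals in one component $Q$ of $U_P$. Call $Z\subset Q$ *eligible* if $s\in Z$, $t\notin Z$, and $Z$ is a side of a bond of $Q$ with at most $K$ links. Then $d_U(Z)$ is bounded. Assign to $P$ a maximal chain of eligible sets for each such ordered pair, and refine along all these chains.

Let $D$ be a critical bond of $U_A$, and suppose that $D_P=D\cap U_P$ is nonempty. We claim that the ends of the links of $D_P$ do not all lie in one new cell.

Take a link of $D_P$. Each side of $D$ is connected in $U_A$ and contains an end of a link of $\Gamma$. From each end of the chosen link, follow a path within its side towards such a vertex, and stop at the first terminal of $P$. The two paths stay in $U_P$. They give terminals $s,t$ which lie in one component $Q$ and are separated there by $D_P$.

A minimal subset $D'\subseteq D_P$ separating $s$ from $t$ is a bond of $Q$, with an eligible side $Z'$. Suppose that all the ends of links of $D'$ lie in one new cell. For each member $Z$ of the chain of $(s,t)$, they then all lie in $Q\setminus Z$ or all lie in $Z$. In the first case, the connectedness of $Z$ gives $Z\subsetneq Z'$. In the second, the connectedness of $Q\setminus Z$ gives $Z'\subsetneq Z$. So $Z'$ extends a maximal chain, a contradiction.

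Consequently $\max_P|D_P|$ decreases in each round until it is zero. After $K$ rounds, $D\subseteq\Gamma(\mathcal D')$. ∎

## 4. Mixing the old network with the new optimum

Let $0<\varepsilon\le1$ and $q=\lceil7/\varepsilon\rceil$. Let $\mathcal D_0$ have the single cell $V$, and put $b_0=f$. For $0\le i<2q$, obtain $\mathcal D_{i+1}$ from $\mathcal D_i$ by Lemma 3.4, with
$$\beta_i=7qb_i^2,\qquad b_{i+1}=F(b_i,\beta_i).$$
Write $\Gamma_i=\Gamma(\mathcal D_i)$, which agrees with the earlier meaning of $\Gamma_0$. These sets increase with $i$. From now on $b=b_{2q}$, a number depending only on $f$ and $\varepsilon$.

For $\{A,B\}=\{H,O\}$ and $0\le i<2q$, the *mixture* $M_i(A,B)$ gives value 1 to the links of
$$(A\cap\Gamma_{i+1})\cup(B\setminus\Gamma_i),$$
value $1/q$ to the other links of $A$, and value 0 to all remaining links. In particular, all links of $H\cap O$ have value 1.

**Lemma 4.1.** *Every mixture is $k$-connected.*

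*Proof.* The support of $M_i(A,B)$ is the graph $U_A$ defined from $\mathcal D_i$. It suffices to check its bonds. Suppose that one of them has value less than $k$.

All links of $B\setminus(\Delta\cap\Gamma_i)$ have value 1. By Lemma 3.1, the bond therefore has fewer than $7qb_i^2$ links of value $1/q$. It also has fewer than $k$ links of value 1. Moreover, since $B$ is $k$-connected, its sides separate the ends of a link of $\Delta\cap\Gamma_i$.

The bond is thus $\beta_i$-critical, and so it lies in $\Gamma_{i+1}$. But then its links in $A$, of which there are at least $k$, all have value 1. This is a contradiction. ∎

We now describe the solutions for which the algorithm will search. In a laminar family, the *children* of a member $Y$ are the maximal members strictly contained in $Y$. The *cell* of $Y$ is what remains of $Y$ after removing its children.

**Definition 4.2.** Let $z$ and $qy$ be nonnegative integer vectors such that $z+y\le u'$ is $k$-connected. The pair $(z,y)$ is *structured* if there are an integer *base vector* $g$, with $0\le g\le u'$ and $\|g-h\|_1\le f$, and a laminar family $\mathcal L$ of nonempty sets containing $V$, such that:

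- (a) every member of $\mathcal L$ has at most $b$ children;
- (b) every member $Y\ne V$ satisfies $d_h(Y)\le k+b$, $d_z(Y)\le k+b$ and $\sum_{e\in\delta(Y)}|z(e)-h(e)|\le2b$;
- (c) $y=0$ on edges joining different cells, and $z=g$ on edges inside a cell.

**Theorem 4.3.** *There is a structured pair of price at most $(1+\varepsilon)(W+\eta)$.*

*Proof.* Regard a mixture as a pair $(z,y)$, where $z$ counts the links of value 1 and $y$ sums the values $1/q$. Put $\rho=1-2/q$, and let
$$a_i=w\big((O\setminus H)\setminus\Gamma_i\big),\qquad c_i=w\big((H\setminus O)\setminus\Gamma_i\big).$$
Since $W\ge a_0\ge a_1\ge\dots\ge a_{2q}\ge0$, there is an even $i\le2q-2$ with $a_i-a_{i+2}\le W/q$.

The mixture $M_i(H,O)$ uses no special link of $O$, so it is bounded by $u$. Its price is $w(h)-\rho c_{i+1}+a_i$. By Lemmas 4.1 and 2.2, this price is at least $\mathrm{opt}(u)$. Hence
$$c_{i+1}\le(\eta+a_i)/\rho\le(1+4/q)(\eta+a_i).$$
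Similarly, $M_{i+1}(O,H)$ is $k$-connected and bounded by $u'$. Its price is
$$W-\rho a_{i+2}+c_{i+1}\le W+\Big(1+\frac4q\Big)\eta+(a_i-a_{i+2})+\frac{4a_i+2a_{i+2}}q\le\Big(1+\frac7q\Big)(W+\eta).$$

It remains to check that this second mixture is structured. Root $\mathcal D_{i+2}$ at any node, and let $\mathcal L$ consist of $V$ and the branches lying below tree edges. This gives (a). The links of value 1 include $H\cap O$ and lie in $U$, so the width bound and (5) give (b). Finally, (c) holds if $g$ counts the links of $(H\setminus\Gamma_0)\cup(O\cap\Gamma_0)$. ∎

## 5. Computing the new network

We first determine what must be remembered about a solution inside a set $Y$. We then present the algorithm and analyze it. Throughout this section, put
$$\theta=(k+b)/2.$$

### 5.1. Describing a partial solution

Let $E_Y$ be the set of edges with at least one end in $Y$. A nonnegative vector $x$ defined on $E_Y$ is *valid on $Y$* if $d_x(Z)\ge k$ for every nonempty $Z\subseteq Y$ other than $V$.

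For proper $Y$, let $T_Y$ be the set of vertices of $Y$ incident with an edge of $\delta(Y)$ on which $x$ is positive. A *part* of $Y$ is a set $Z$ with $\emptyset\ne Z\subsetneq Y$. Its *value* is $x(Z,Y\setminus Z)$, and its *trace* is $Z\cap T_Y$. A part is *weak* if its value is less than $\theta$.

The *profile* of $x$ at $Y$ assigns to each $S\subseteq T_Y$ the least value of a weak part with trace $S$, or $\theta$ if there is none. Profiles are compared pointwise. If $x$ is valid on $Y$ and $d_x(Y)\le k+b$, then (3) shows that every weak part satisfies
$$x(Z,Y\setminus Z)\ge\theta-b,\qquad d_x(Z)<k+2b.\tag{7}$$

**Lemma 5.1.** *Let $\emptyset\ne Y\subsetneq Y'$, and let $x$ be valid on $Y'$, with $d_x(Y)\le k+b$. Let $x'$ differ from $x$ only on edges inside $Y$. Suppose that $x'$ is valid on $Y$ and that its profile at $Y$ is at least that of $x$. Then $x'$ is valid on $Y'$. If $Y'\ne V$, its profile at $Y'$ is also at least that of $x$.*

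*Proof.* Consider $Z\subseteq Y'$. If $Z$ does not split $Y$, then $x$ and $x'$ agree on $\delta(Z)$. So assume that $Z$ splits $Y$, and put $S=Z\cap T_Y$.

Suppose first that $S$ is the trace of a weak part for $x$. Choose such a part $Z_0$ of least value, and put $Z'=(Z\setminus Y)\cup Z_0$. Inside $Y$, the $x$-value of $Z_0$ is at most the $x'$-value of $Z\cap Y$. The sets $Z$ and $Z'$ agree on the ends of all other positive edges. Therefore
$$d_{x'}(Z)\ge d_x(Z')\ge k,\qquad x'(Z,Y'\setminus Z)\ge x(Z',Y'\setminus Z').$$
When $Y'\ne V$, the sets $Z$ and $Z'$ are parts of $Y'$ with the same trace. So both conclusions hold for $Z$.

Otherwise $x'(Z\cap Y,Y\setminus Z)\ge\theta$, which settles the condition on the profile. If $Z$ or $V\setminus Z$ lies in $Y$, then $d_{x'}(Z)\ge k$ by validity on $Y$. If neither does, then $Z\setminus Y$ and $Z\cup Y$ are proper sets contained in $Y'$, and
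$$2k\le d_x(Z\setminus Y)+d_x(Z\cup Y)=d_x(Y)+2x\big(Z\setminus Y,\,V\setminus(Z\cup Y)\big).$$
Thus the edges outside $E_Y$ contribute at least $k-\theta$ to $d_{x'}(Z)$, and the edges inside $Y$ contribute at least $\theta$. ∎

For large $k$, the set $T_Y$ may have exponentially many subsets. The next two lemmas show that few of them are traces of weak parts, and that these can be guessed.

**Lemma 5.2.** *Let $x$ be valid on a proper set $Y$ and integer on $\delta(Y)$, with $d_x(Y)\le k+b$. Then the weak parts of $Y$ have at most $64^b$ distinct traces.*

*Proof.* If $k<5b$, then $|T_Y|\le k+b<6b$, and we are done. Let $k\ge5b$. Note that the complement in $Y$ of a weak part is weak.

Two weak parts cannot divide $Y$ into four nonempty regions. The cuts of those regions would have total value at least $4k$, but less than $d_x(Y)+4\theta\le3(k+b)\le4k$.

Next, a weak part $Z$ has $x(Z,V\setminus Y)>k-\theta$. Applying this also to $Y\setminus Z$, we obtain
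$$(k-b)/2<x(Z,V\setminus Y)<(k+3b)/2.\tag{8}$$
Since $3(k-b)/2\ge k+b$, no three weak parts are pairwise disjoint.

If weak parts exist, fix an inclusion-minimal one, $Z_0$. By the first observation and minimality, every weak part contains $Z_0$ or is disjoint from it. Two weak parts disjoint from $Z_0$ must intersect, and they do not cover $Y$, so they are nested. These parts therefore form a chain.

Along the chain, distinct traces give distinct integers in (8), so there are at most $2b$ of them. Including complements gives at most $4b$ traces. ∎

Call a subset of $T_Y$ a *candidate* if it has the form $(R\cap T_Y)\cup S$, where $R\subseteq V$, $d_h(R)\le10b^2k$ and $|S|\le2b^2$. By Lemma 2.1, there are $n^{O(b^2)}$ candidates, and they can be listed from $h$ and $T_Y$.

**Lemma 5.3.** *Let $(z,y)$ be structured with family $\mathcal L$, let $x=z+y$, and let $Y\in\mathcal L\setminus\{V\}$. The trace of every weak part of $Y$ is a candidate.*

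*Proof.* Let $Z$ be a weak part, and let $Y_0\subseteq Y$ be the smallest member of $\mathcal L$ containing $Z$.

Suppose that $Z$ splits a child $C$ of $Y_0$. Both $C\setminus Z$ and $Z\setminus C$ are nonempty, the latter by the choice of $Y_0$. Hence (2) and (7) give
$$2x(Z\cap C,V\setminus Y)\le d_x(Z)+d_x(C)-2k<3b.$$
Since $x$ is integer on $\delta(Y)$, the set $Z\cap C$ contains fewer than $2b$ vertices of $T_Y$.

Let $R$ be obtained from $Z$ by removing all the split children of $Y_0$. At most $2b^2$ vertices of the trace are lost, and
$$d_x(R)\le(k+2b)+b(k+b).$$
Every edge of $\delta(R)$ lies inside the cell of $Y_0$, or leaves $Y_0$, or leaves a child of $Y_0$. Conditions (b) and (c) of Definition 4.2 now give
$$d_h(R)\le d_x(R)+f+2b(b+1)\le10b^2k.\qquad∎$$

### 5.2. Description of the algorithm

A *state* is a triple $(Y,\xi,\varphi)$ such that:

- $Y$ is proper and $d_h(Y)\le k+b$;
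- $\xi$ is an integer vector on $\delta(Y)$, with $0\le\xi\le u'$, of total value at most $k+b$, and at $\ell_1$-distance at most $2b$ from the restriction of $h$;
- $\varphi$ is a function on the subsets of the set $T_Y$ determined by $\xi$. It equals $\theta$ except on at most $64^b$ candidates, where its values are multiples of $1/q$ in $[\theta-b,\theta)$.

The function $\varphi$ is stored as its list of exceptions. There is one further state, for $Y=V$, with no $\xi$ and no $\varphi$.

A nonnegative pair $(z,y)$ on $E_Y$, with $z$ integer and $z+y\le u'$, *meets* a state if $z+y$ is valid on $Y$ and, when $Y\ne V$, we have $(z,y)=(\xi,0)$ on $\delta(Y)$ and the profile of $z+y$ at $Y$ is at least $\varphi$.

For each possible base vector $g$, the algorithm fills a table indexed by the states, in order of increasing $|Y|$. It processes a state as follows.

1. Enumerate the collections of at most $b$ already filled states, including the empty collection, whose sets $Y_j\subsetneq Y$ are pairwise disjoint. Their boundary vectors must agree with one another, and with $\xi$, on common edges.
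2. For each collection, use the stored pair on each $E_{Y_j}$, use $(\xi,0)$ on $\delta(Y)$, and put $z=g$ on the edges inside $P=Y\setminus\bigcup_jY_j$.
3. Choose $y$ on the edges inside $P$, with $0\le y\le u'-g$, so that the resulting pair meets the state and has minimum price. This is a linear program.
4. Store the cheapest pair found, if there is one.

Finally, the algorithm takes the cheapest pair stored for $V$ over all base vectors, and rounds it by Lemma 2.2.

### 5.3. Analysis of the algorithm

**Theorem 5.4.** *Fix $f\ge1$ and $0<\varepsilon\le1$. Suppose we are given a nonnegatively weighted graph, an integer $k$, two $k$-connected supplies $u,u'$ with $\|u-u'\|_1\le f$, and a network $h$ for $u$. Then a network for $u'$ of weight at most*
$$(1+\varepsilon)\big(\mathrm{opt}(u')+w(h)-\mathrm{opt}(u)\big)$$
*can be computed deterministically in time $N^{C}$. Here $N$ is the input length with all numbers in binary, and $C$ depends only on $f$ and $\varepsilon$. In particular, if $h$ is optimal for $u$, the output is a $(1+\varepsilon)$-approximation.*

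*Proof.* Every pair stored for $V$ has a $k$-connected sum bounded by $u'$, so its rounding is a network for $u'$.

To bound the weight, take the structured pair $(z^*,y^*)$ of Theorem 4.3, with family $\mathcal L$, and consider the table for its base vector. For each proper $Y\in\mathcal L$, its boundary vector and its profile define a state, by Definition 4.2, (7), and Lemmas 5.2 and 5.3. We show by induction over $\mathcal L$ that the state of $Y$ is filled with a pair of price at most that of $(z^*,y^*)$ on $E_Y$.

Start from the restriction of $(z^*,y^*)$ to $E_Y$. Substitute the stored pairs of the children of $Y$, one at a time. Each substitution changes only edges inside one child, and by induction it does not increase the price. By Lemma 5.1, the result still meets the state of $Y$. It is therefore feasible for one of the linear programs in Step 3, which proves the claim. For $Y=V$, Theorem 4.3 and Lemma 2.2 give the stated weight.

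We turn to the running time. There are at most $(2m+1)^f$ base vectors. There are $n^{O(b)}$ choices of $Y$ by Lemma 2.1, at most $(2m+1)^{2b}$ choices of $\xi$, and at most $\big(n^{O(b^2)}(bq+1)\big)^{64^b}$ choices of $\varphi$. So the states, and the collections in Step 1, can be enumerated in polynomial time, with an exponent independent of $k$.

The linear program has exponentially many constraints, but they can be separated. Validity is tested by a minimum cut computation, after contracting $V\setminus Y$ if it is nonempty. Once validity holds, a violated profile constraint must belong to a weak part. By (7), that part has a cut of value less than $(1+2b)k$ in the contracted graph, and all such cuts can be listed by Lemma 2.1. The ellipsoid method [7] thus finds an optimal vertex, or detects infeasibility, in polynomial time.

Finally, the constraint matrices have entries $0,\pm1$. By Cramer's rule, each solved program multiplies a common denominator of the pairs it uses by at most $2q\cdot m!$. A stored pair is assembled from at most $2n$ programs, since their sets form a laminar family. All stored numbers therefore have polynomial length. ∎

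## 6. Maintaining near-optimal networks

The old network need not be optimal. Failures cannot decrease the optimum, so an approximation guarantee is inherited by the new network.

**Corollary 6.1.** *Fix $f$ and $\varepsilon>0$, and let $k$ be part of the input. Suppose that an $\alpha$-approximate network is given, that at most $f$ links fail, and that the remaining supply is $k$-connected. Then a $(1+\varepsilon)\alpha$-approximate network for the remaining supply can be computed in polynomial time.*

*Proof.* We have $\eta\le(\alpha-1)\,\mathrm{opt}(u)\le(\alpha-1)W$. Apply Theorem 5.4. ∎

The theorem also applies to instances close to a polynomially solvable one. Let $\mathrm{Aug}_2(H,G)$ denote a minimum weight set of edges of $G$ whose addition makes the spanning subgraph $H$ 2-edge-connected. Galluccio and Proietti [6] compute it in polynomial time when $H$ is a depth first search tree of $G$.

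**Corollary 6.2.** *Fix $f$ and $\varepsilon>0$. Let $G$ and $G_0$ be 2-edge-connected graphs on the same vertices, with nonnegative weights agreeing on common edges. Let $H$ be a spanning subgraph of $G$, and let $T$ be a depth first search tree of $G_0$. Suppose that $G$ differs from $G_0$, and $H$ from $T$, in at most $f$ edges each. Given all four graphs, $\mathrm{Aug}_2(H,G)$ can be approximated within $1+\varepsilon$ in polynomial time.*

*Proof.* Give weight zero to $T$ in $G_0$ and to $H$ in $G$. The resulting supplies differ in at most $3f$ links, and $T\cup\mathrm{Aug}_2(T,G_0)$ is optimal for the first. Apply Theorem 5.4. ∎

We conclude with two limits on Theorem 5.4. The second concerns large connectivity only. For fixed $k$, all multiplicities can be truncated at $k$, so the theorem already covers the failure of any number of copies of one edge.

**Theorem 6.3.** *Suppose that P $\ne$ NP and that the given network is optimal.*

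*(i) There is no fully polynomial approximation scheme, even for $k=2$, weights 0 and 1, and one link failure.*

*(ii) If $k$ is part of the input and arbitrarily many copies of one edge may fail, there is no polynomial time approximation scheme.*

*Proof.* (i) Take a 2-edge-connected graph with unit weights, and add a Hamiltonian cycle of new links of weight zero. This cycle is an optimal network. Remove its links one at a time. A fully polynomial scheme with $\varepsilon<1/m$ returns an optimal network after each removal. The last one has weight $n$ exactly when the original graph is Hamiltonian.

(ii) We adapt the three-dimensional matching gadget of [5, 13]. An instance has three disjoint sets $A,B,C$ of size $r$ and $p$ triples from $A\times B\times C$, with every element in some triple. By [17], there is a constant $\gamma>0$ such that it is NP-hard to distinguish instances with $r$ disjoint triples from those with at most $(1-\gamma)r$, even when $p=O(r)$.

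Build a tree with a central edge $(s,t)$. Join $A$ to $s$, and join $B\cup C$ to $t$. For each triple, attach two new leaves $\ell,\ell'$ to its element of $A$. Put $k=2r+1$. The central edge has $k$ free copies, and every other tree edge has $k-1$ free copies. Add the following single links:

- for each element, a link of weight 1 parallel to its tree edge towards $s$ or $t$;
- for each triple, the link $(\ell,\ell')$, of weight 1;
- for each triple, two *crossing* links of weight 3, joining $\ell$ to its element of $B$ and $\ell'$ to its element of $C$.

The failure leaves just one copy of $(s,t)$.

Both before and after the failure, a cut containing two tree edges has at least $k$ free links. So it is necessary and sufficient to buy one link across the cut of each noncentral tree edge and, after the failure, at least $2r$ crossing links.

Apart from this last requirement, a crossing link can be replaced by three links of weight 1. Hence the free links and all the links of weight 1 form an optimal old network, of weight $p+3r$. For the same reason, some optimal new network has exactly $2r$ crossing links.

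Consider any choice of $2r$ crossing links. Each *touches* two elements, namely its end in $B\cup C$ and the parent of its leaf. Let $r-d_1$ triples have both their links chosen, and let $3r-d_2$ elements be touched, where $d_1,d_2\ge0$. The cheapest network with this choice has weight
$$6r+(p-r+d_1)+d_2=p+5r+d_1+d_2.$$
If there are $r$ disjoint triples, we can achieve $d_1=d_2=0$.

Conversely, the $r-d_1$ fully chosen triples contain at least $3r-d_2-4d_1$ distinct elements, since only $2d_1$ other crossing links are chosen. So at most $d_1+d_2$ of their element occurrences are repetitions. Discarding one triple per repetition leaves at least $r-2(d_1+d_2)$ disjoint triples.

The new optimum is therefore $p+5r$ in the first case of the gap problem, and at least $p+5r+\gamma r/2$ in the second. Since $p=O(r)$, an approximation scheme would distinguish the two cases. ∎

## 7. Conclusions

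We have shown that an optimal $k$-edge-connected network contains enough information to recover a $(1+\varepsilon)$-approximate one after a fixed number of link removals and additions, in polynomial time with an exponent independent of $k$. For unbounded $k$, it is essential that the modifications be counted link by link.

Three problems remain open: (1) obtaining a running time whose exponent is also independent of $f$ and $\varepsilon$; (2) extending the result to unbounded vertex-connectivity; (3) allowing different, unbounded requirements between different pairs of vertices. The first appears the most important. Our algorithm enumerates the changed links across each cut, and a faster one would have to select them implicitly.
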